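\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Regulating Client Participation\\ with Deterministic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback can select the clients in federated learning without randomness while holding each of them to the same participation rate. We ask how the tightness of this regulation limits the speed of learning. A selection rule has \emph{slack} $c$ if the participation counts of two clients never differ by more than $c$. Consider $N$ smooth convex losses with a quadratic regularizer and condition number $\kappa\le N/8$. For fixed $c$, high accuracy and high dimension, we prove that
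$\Theta(\kappa^{1/(c+2)}\log(1/\varepsilon))$
participations per client are necessary and sufficient for a deterministic rule. Scalar feedback and broadcasts are not counted, and local computations are arbitrary provided that they commute with orthogonal changes of coordinates. The rate is attained by an integral controller acting on the logarithm of each client's trigger threshold. Thus, choosing only the order of the clients within each pass improves the accelerated rate $\sqrt\kappa$ to $\kappa^{1/3}$, and a slack of order $\log\kappa$ is necessary and sufficient for the $\mathcal O(\log(1/\varepsilon))$ guarantee of random sampling. For $\kappa>N/8$, the overhead relative to random sampling lies between $N^{1/(2c+2)}$ and $N^{1/(c+2)}$, up to logarithms.
\end{abstract}

\noindent\textbf{Keywords:} Federated Learning, Client Participation Control, Event-Triggered Communication, Integral Feedback, Oracle Complexity

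\section{Introduction}

Federated learning (FL) trains a common model on data that remain with a large number of clients \citep{mcmahan}. Uploads are expensive, so a selection rule decides who participates at each step. Such a rule has two duties. It should call on the clients whose information is most useful, and it should spread the load evenly. The duties conflict whenever the most useful client is one who has just participated.

\citet{fedback} propose to reconcile them by feedback. Their algorithm, FedBack, selects a client when a trigger signal exceeds a threshold, and an integral controller moves the threshold until the client participates at a prescribed rate. They show that the realized rate is within $\mathcal O(1/T)$ of its target after $T$ rounds. For equal targets, this says that the participation counts stay within a constant of each other, and the controller gain affects the constant. Their convergence theorem is asymptotic. It leaves open how fast a regulated deterministic rule can be, whether it can compete with random sampling, and whether the constant in the tracking bound matters.

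Earlier work treats the two extremes. If the server decides on the basis of past uploads alone, as in FedBack, then \citet{ws} show that every deterministic method using gradients or proximal steps needs order $\sqrt\kappa$ participations per client, where $\kappa$ is the condition number. Random sampling needs only $1+\sqrt{\kappa/N}$, up to logarithms \citep{svrg,katyusha}. At the other extreme, if clients can signal their usefulness and the load is unregulated, greedy selection can replace sampling in coordinate methods \citep{sdca,nutini}, but may call on the same client again and again. Event-triggered methods \citep{lag,er} and loss-based selection \citep{poc} also use client signals without equalizing the counts. Equal counts are enforced by once-per-pass schemes \citep{malinovsky}, and the best order within a pass has been studied for stochastic gradient descent \citep{rajput,grab,cha}. To our knowledge, the complexity of regulated deterministic selection has not been determined.

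We show that the constant in the tracking bound sets the \emph{exponent} of the convergence rate. Let the counts be allowed to differ by at most $c$. For smooth convex losses with a quadratic regularizer, our contributions are the following.
\begin{enumerate}[label=\roman*), itemsep=0pt, topsep=2pt, leftmargin=18pt]
\item We give a deterministic algorithm, \emph{FedSlack}, that reaches accuracy $\varepsilon$ with $\mathcal O(\kappa^{1/(c+2)}\log(\kappa/\varepsilon))$ participations per client when $N\ge8\kappa$. Its only feedback is a one-bit request, which each client computes from values of its own loss.
\item We prove that this exponent is optimal for every $c$ in high dimension. The lower bound allows real-valued feedback from all clients and any local computation that commutes with orthogonal changes of coordinates.
\item For $\kappa>N/8$, we show that the overhead relative to random sampling is $N^{\Theta(1/c)}$, up to logarithms. In this regime our two exponents differ by a factor smaller than two.
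\end{enumerate}
\noindent
We count participations only. Broadcasts and trigger evaluations are free in both the upper and the lower bounds.

Several ingredients are borrowed. The server's affine models of the clients are those of \citet{mairal}, selection by model gaps appears in \citet{osokin}, and the averaging step comes from the accelerated method of \citet{nesterov}. Prices that grow exponentially with use, and exponents that are inverse in a capacity, are familiar from online admission control \citep{aap,bgn}. Our lower bound follows \citet{as} and \citet{ws} in distributing the links of a chain among the clients. \citet{ws} hide the next link among the clients who have \emph{not} participated, where feedback would expose it at once. We give it to those who \emph{have} participated. Feedback then finds the link, but regulation prevents its holders from reporting it.

Sec.~\ref{sec:2} defines the model and Sec.~\ref{sec:3} describes the algorithm. Sec.~\ref{sec:4} proves the upper and lower bounds, Sec.~\ref{sec:5} compares the resulting rates with those of other rules, and Sec.~\ref{sec:6} discusses what remains open.

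\section{Problem Statement}\label{sec:2}

A server and $N$ clients seek the minimizer $\theta^*$ of
\begin{equation}\label{eq:problem}
F(\theta):=\frac1N\sum_{i=1}^N f_i(\theta)+\frac\mu2|\theta|^2,\qquad\theta\in\R^d,
\end{equation}
where $|\cdot|$ is the Euclidean norm and $f_i$ is convex with an $r$-Lipschitz gradient. We write $\kappa:=r/\mu\ge1$. The constants $N,d,r,\mu$ are known. For $\varepsilon\in(0,1)$, a point $\hat\theta$ is \emph{$\varepsilon$-accurate} if $|\hat\theta-\theta^*|^2\le\varepsilon|\theta^*|^2$.

A \emph{deterministic rule} makes a sequence of queries and then returns a point. Each query, and the output, may be any function of the earlier answers. A query names a client $i$ and finitely many points $y=(y_1,\dots,y_m)$. For an orthogonal matrix $U$, write $Uy=(Uy_1,\dots,Uy_m)$. There are two kinds of query.
\begin{itemize}[itemsep=0pt, topsep=2pt, leftmargin=15pt]
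\item A \emph{probe} returns a real number $\varphi(f_i;y)$. The rule may choose any map with $\varphi(f\circ U^\top;Uy)=\varphi(f;y)$ for all $U$.
\item A \emph{participation} returns finitely many vectors $\varphi(f_i;y)\in\R^d$. The rule may choose any maps with $\varphi(f\circ U^\top;Uy)=U\varphi(f;y)$ for all $U$.
\end{itemize}
Probes include loss values, gradient norms, and the distance between a current local model and the last transmitted one. Participations include gradients, proximal steps as in ADMM, and the result of any number of local gradient steps. Clients with memory are covered, since a query may name earlier points again. Operations that single out coordinates, such as top-$k$ sparsification, are not covered.

Probes are free. Let $n_i^k$ be the number of participations of client $i$ among the first $k$ participations. For an integer $c\ge1$, a rule has \emph{slack} $c$ if, on every instance,
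\begin{equation}\label{eq:slack}
\max_i n_i^k-\min_i n_i^k\le c\qquad\text{for all }k.
\end{equation}
This implies the tracking bound $|n_i^k/k-1/N|\le c/k$. Conversely, a tracking error of at most $c/(2k)$ implies \eqref{eq:slack}. Slack one means that everyone participates once before anyone participates again, so that only the order can be chosen. We measure cost in \emph{passes}, that is, the total number of participations divided by $N$.

\section{Federated Optimization with Bounded Slack}\label{sec:3}

Suppose that $N\ge8\kappa$. The server stores the last tangent plane $\ell_i\le f_i$ that it has accepted from client $i$, and the client keeps a copy. We define the model error and the server's model by
\begin{equation}\label{eq:model}
e_i:=f_i-\ell_i\ge0,\qquad \psi:=\frac1N\sum_{i=1}^N\ell_i+\frac\mu2|\cdot|^2,\qquad\text{so that}\quad F=\psi+\frac1N\sum_{i=1}^Ne_i .
\end{equation}
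The server also holds parameters $\omega$ and a number $G$, which will bound the gap $F(\omega)-\min\psi$.

The controller gain is set by
\begin{equation}\label{eq:q}
q:=(125\kappa)^{1/(c+2)}.
\end{equation}
If $c>1+\log_5\kappa$, we first reduce $c$ to $1+\lfloor\log_5\kappa\rfloor$, which only tightens the regulation and gives $q<9$. In all cases $q\ge5$ and $q^c\le5\kappa\le N$. In terms of the original slack, $q\le9\kappa^{1/(c+2)}$.

Time is divided into frames, and the target is one participation per client and frame. The controller state $b_i$ is the excess of client $i$ over this target. It increases by one at each participation and decreases by one at the end of each frame. When the server broadcasts a trial point $\theta$, the client forms a signal and a threshold,
\begin{equation}\label{eq:trigger}
s_i:=\left(q-\tfrac14\right)e_i(\theta)-(q-1)\,e_i(\omega),\qquad \delta_i:=\frac G{16}\,q^{b_i}.
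\end{equation}
It \emph{requests} to participate if $s_i\ge\delta_i$ and $b_i<c$. A client with $b_i=c$ is called \emph{exhausted}. Over one frame, $\ln(\delta_i/G)$ changes by $\ln q$ times the participation error of that frame. This is the integral law of \citet{fedback}, applied to the logarithm of the normalized threshold and without their low-pass filter. The full method is given in Alg.~\ref{alg}.

\begin{algorithm}[t]
\caption{FedSlack}\label{alg}
\begin{algorithmic}[0]
\STATE \textbf{Given:} slack $c$, gain $q$ from \eqref{eq:q}, starting point $\omega=\omega^0$
\STATE \textbf{Initialize:} every client uploads its tangent plane $\ell_i$ at $\omega$; \ $b_i\gets0$; \ $G\gets F(\omega)-\min\psi$
\FOR{each frame}
  \STATE $\psi^0\gets\psi$, \ $v^0\gets\argmin\psi$
  \LOOP
    \STATE $\Pi\gets\min\psi-\min\psi^0$
    \STATE \textbf{if} $\Pi\ge G/(8q)$ \textbf{then} leave the loop \hfill\COMMENT{exit by progress}
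    \STATE $v\gets2\argmin\psi-v^0$; \ broadcast $\theta\gets\omega+(v-\omega)/q$
    \STATE \textbf{if} no client requests \textbf{then} set $\omega\gets\theta$ and leave the loop \hfill\COMMENT{exit by silence}
    \STATE Any one requesting client $i$ participates: $\ell_i\gets f_i(\theta)+\ip{\nabla f_i(\theta)}{\cdot-\theta}$, \ $b_i\gets b_i+1$
  \ENDLOOP
  \STATE Each client with $b_i=0$ participates once and sets $b_i\gets1$ \hfill\COMMENT{these uploads are not used}
  \STATE $b_i\gets b_i-1$ for all $i$; \ $G\gets(1-1/(8q))\,G$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The choice of $q$ balances two effects. A frame closes a fraction of order $1/q$ of the gap, so a large gain slows the method. On the other hand, repeated participation is so expensive that only a fraction of order $q^{-c}$ of the clients can be exhausted. Their combined loss has condition number of order $\kappa/q^c$, which an accelerated method handles in $\sqrt{\kappa/q^c}$ frames. Equating this with $q$ gives $q^{c+2}\approx\kappa$.

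\begin{remark}
The participations at the end of a frame serve only to equalize the counts. If they are omitted, $c-b_i$ is a budget that gains one unit per frame and holds at most $c$ units. The number of frames then measures the time needed when every client is limited by such a budget.
\end{remark}

\section{Theoretical Analysis}\label{sec:4}

We first bound the controller state, then derive the convergence rate, and finally prove the lower bound. Statements about Alg.~\ref{alg} assume $N\ge8\kappa$. We also assume $G>0$, since otherwise $\omega^0=\theta^*$.

\subsection{Stability of the Participation Dynamics}

The following lemma shows that each triggered upload is paid for by an increase in $\min\psi$.

\begin{lemma}[Value of an Upload]\label{lem:value}
At any iteration of the inner loop, let $\Sigma$ be the sum of the thresholds $\delta_i$ at which the earlier uploads of the current frame were triggered, and let $v=2\argmin\psi-v^0$. Then
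\[
0\le\Sigma\le N\Pi,\qquad |v-v^0|^2\le8\Pi/\mu,\qquad \psi(v)-\min\psi\le\Pi .
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:value}.
\end{proof}

\begin{theorem}[Regulation]\label{thm:reg}
At the start of every frame, $0\le b_i\le c-1$ for all $i$ and $\sum_iq^{b_i}\le2N$. Alg.~\ref{alg} has slack $c$, and its initialization and first $J$ frames use at most $J+2$ passes.
\end{theorem}
\begin{proof}
Exhausted clients do not request, so $0\le b_i\le c$ at all times. The closing step of a frame maps $b_i$ to $\max\{b_i-1,0\}\le c-1$. Once $J$ frames are complete, the count of client $i$ equals $1+J+b_i$. This gives \eqref{eq:slack}.

Let $W=\sum_iq^{b_i}$. Initially $W=N$. Suppose that $W\le2N$ at the start of a frame. A triggered upload increases $W$ by $(q-1)q^{b_i}=16(q-1)\delta_i/G$. Just before the last triggered upload of the frame we have $\Pi<G/(8q)$, so by Lemma~\ref{lem:value} the earlier ones add at most $2N$ in total. The last one adds at most $q^c\le N$. Hence $W\le5N$ when the inner loop ends. After the closing step, $W\le N+5N/q\le2N$.

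Finally, $\sum_ib_i\le\sum_i(q^{b_i}-1)\le N$ between frames, which bounds the number of passes.
\end{proof}

\subsection{Convergence Rate}

A silent client who is not exhausted certifies that its signal is small. An exhausted client certifies nothing, and has to be controlled through smoothness.

\begin{lemma}[Value of Silence]\label{lem:silence}
At an exit by silence, before $\omega$ is updated, $\frac1N\sum_is_i\le\frac38G$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:silence}.
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $N\ge8\kappa$ and $c\ge1$. After $J$ frames of Alg.~\ref{alg},
\[
F(\omega)-F(\theta^*)\le(1+\kappa)\,e^{-J/(8q)}\left(F(\omega^0)-F(\theta^*)\right).
\]
For $\omega^0=0$, the algorithm finds an $\varepsilon$-accurate point within $72\,\kappa^{1/(c+2)}\ln\big((1+\kappa)^2/\varepsilon\big)+3$ passes.
\end{theorem}
\begin{proof}
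We show by induction that $F(\omega)-\min\psi\le G$ at the start of every frame. It holds initially. Within a frame it implies $F(\omega)-\min\psi\le G-\Pi$, so an exit by progress preserves the claim.

Consider an exit by silence and put $\hat\psi=\psi-\min\psi\ge0$. Since $q\theta=(q-1)\omega+v$, convexity and Lemma~\ref{lem:value} give
\[
\left(q-\tfrac14\right)\hat\psi(\theta)\le q\hat\psi(\theta)\le(q-1)\hat\psi(\omega)+\Pi .
\]
We add the inequality of Lemma~\ref{lem:silence} and use \eqref{eq:model} and \eqref{eq:trigger} to obtain
\[
\left(q-\tfrac14\right)\big(F(\theta)-\min\psi\big)\le(q-1)(G-\Pi)+\Pi+\tfrac38G\le\left(q-\tfrac58\right)G .
\]
Hence $F(\theta)-\min\psi\le(1-1/(8q))G$, which completes the induction.

Because $\psi\le F$, we have $F(\omega)-F(\theta^*)\le G$. The initial value of $G$ is $|\nabla F(\omega^0)|^2/(2\mu)$, which is at most $(1+\kappa)(F(\omega^0)-F(\theta^*))$ by smoothness. This proves the first statement. Strong convexity and smoothness turn it into $|\omega-\theta^*|^2\le(1+\kappa)^2e^{-J/(8q)}|\omega^0-\theta^*|^2$. The second statement follows from Thm.~\ref{thm:reg} and $q\le9\kappa^{1/(c+2)}$.
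\end{proof}

For larger condition numbers we use the accelerated approximate proximal point method of \citet{frostig}, whose guarantee is as follows. Let $F$ be $\mu$-strongly convex and $\lambda\ge2\mu$. Suppose that, for any $y$, a subroutine started at $y$ reduces the optimality gap of $F+\frac\lambda2|\cdot-y|^2$ by the factor $4(1+2\lambda/\mu)^{3/2}$. Then $\mathcal O(\sqrt{\lambda/\mu}\,\log(1/\varepsilon'))$ calls reduce the optimality gap of $F$ to a fraction $\varepsilon'\le1/2$ of its initial value.

\begin{corollary}[Large Condition Numbers]\label{cor:large}
Let $N\ge8$, $\kappa>N/8$ and $c\ge1$. A deterministic rule with slack $c$ finds an $\varepsilon$-accurate point within
$\mathcal O\big(N^{1/(c+2)}\sqrt{\kappa/N}\,\log(2\kappa)\log(2\kappa/\varepsilon)\big)$ passes.
\end{corollary}
\begin{proof}
Take $\lambda=16r/N\ge2\mu$ and $\varepsilon'=\varepsilon/(1+\kappa)$. After a translation, each subproblem has the form \eqref{eq:problem} with regularization $\mu+\lambda$. Since $r\le N(\mu+\lambda)/8$, we may run Alg.~\ref{alg} with condition number $N/8$. By Thm.~\ref{thm:upper}, each call takes $\mathcal O(N^{1/(c+2)}\log(2\kappa))$ passes.

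We carry the states $b_i$ over from one call to the next. The analysis uses only that they satisfy the bounds of Thm.~\ref{thm:reg} at the start of a frame. An initialization adds one to every count, and respects \eqref{eq:slack} because $b_i\le c-1$ between frames.
\end{proof}

\subsection{Lower Bound}

The lower bound has a free parameter $h$. The choice $h=c+1$ gives the largest exponent.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $h>c\ge1$ be integers, and let $\Lambda$ be either of the following:
\[
\text{\rm(a)}\ \ \Lambda=\kappa^{1/(h+1)},\ \text{ if }2^{h+1}\le\kappa\le N;\qquad
\text{\rm(b)}\ \ \Lambda=N^{1/(2h)}\sqrt{\kappa/N},\ \text{ if }N\ge2^{h+1}.
\]
Consider a deterministic rule with slack $c$ that uses at most $P$ passes and names at most $K$ distinct points, in dimension $d>K+Nh(P+1)$. If its output is $\varepsilon$-accurate on every instance of \eqref{eq:problem}, then
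\[
P\ge(h-c)\left(\frac{\Lambda}{56\,h}\ln\frac1{\kappa\varepsilon}-1\right).
\]
\end{theorem}

We construct the instance while the rule runs. Its minimizer is spread along a chain of directions $a_1,a_2,\dots$. The clients who hold the next link of the chain look alike under every probe. Those who participate first turn out to be decoys, and the following link is then given to them.

\paragraph{Stages.}
In this subsection $q$ denotes the integer $\lfloor\kappa^{1/(h+1)}\rfloor$ in case (a) and $\lfloor(N/2)^{1/h}\rfloor$ in case (b). In both cases $q\ge2$ and $q^h\le N/2$. Set
\[
m=\left\lfloor\frac N{2q^h}\right\rfloor q^h\in\left[\frac N4,\frac N2\right],\qquad T=\left\lfloor\frac P{h-c}\right\rfloor+1,\qquad S=hT,
\]
and fix two disjoint pools of $m$ clients. The stages $s=0,\dots,S-1$ are divided into $T$ levels of $h$ consecutive stages. Stage $s$ has a set $A_s$ of $m_s=m/q^{(s\bmod h)}$ \emph{holders}. It ends as soon as $m_s/q$ distinct holders have participated since it began. These are its \emph{decoys}, and the other $g_s=m_s(1-1/q)$ holders are its \emph{carriers}. Within a level, $A_{s+1}$ is the set of decoys of stage $s$. The holders of the first stage of a level are one of the pools, and the two pools alternate.

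\paragraph{Directions.}
Let $E$ be the span of all points named so far, including those of the current query, and of all vectors created so far. To \emph{create} a vector is to choose a unit vector orthogonal to $E$ and add it to $E$. When client $i$ becomes a decoy of stage $s$, we create a vector $t_{s,i}$ before answering its query.

Let $M_s=1$ in case (a) and $M_s=m_s/q$ in case (b), and put $\alpha_s=M_s^{-1/2}$. After the last query of stage $s$ has been answered, we split the carriers into $M_s$ equal groups and create one vector $u_{s,j}$ for each group $j$. We set $t_{s,i}=u_{s,j}$ for the members of that group, and
\[
a_{s+1}=\alpha_s\sum_{j=1}^{M_s}u_{s,j},\qquad a_0=0 .
\]
When the rule stops, we add its output to $E$ and finish the remaining stages with arbitrary choices of decoys. Finally, we create a vector $t_{s,i}$ for every $s$ and $i\notin A_s$. At most $NS$ vectors are created, so the dimension suffices.

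\paragraph{Losses.}
Let $H_s$ be the even Huber function with $H_s(0)=0$ and $H_s'(z)=\min\{rz/2,\,p_s\}$ for $z\ge0$. The caps $p_s>0$ and a number $\xi_0>0$ are fixed in advance by Lemma~\ref{lem:minimizer}. We define
\begin{equation}\label{eq:hard}
f_i(\theta)=\sum_{s=0}^{S-1}H_s\big(\ip{w_{s,i}}{\theta}+o_{s,i}\big),\qquad
w_{s,i}=\begin{cases}\alpha_sa_s-t_{s,i},&i\in A_s,\\ \sqrt{1+\alpha_s^2}\;t_{s,i},&i\notin A_s,\end{cases}
\end{equation}
where $o_{s,i}=\alpha_0\xi_0$ if $s=0$ and $i\in A_0$, and $o_{s,i}=0$ otherwise. The terms with $i\notin A_s$ prevent a probe from revealing whether a client will be a holder later.

\begin{lemma}[Consistency]\label{lem:consistent}
Each $f_i$ in \eqref{eq:hard} is convex with an $r$-Lipschitz gradient. The answer to each query is determined by the choices made up to that query, however the construction is completed.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:consistent}.
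\end{proof}

\begin{lemma}[Slow Decay of the Minimizer]\label{lem:minimizer}
The numbers $p_s$ and $\xi_0$ can be chosen, independently of the rule's queries, so that $\ip{a_S}{\theta^*}=1$ and $|\theta^*|^2\le\kappa\,e^{56S/\Lambda}$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:minimizer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:consistent}, every initial part of the interaction is a run of the rule on an instance of \eqref{eq:problem}. It therefore respects the slack and the budgets $P$ and $K$.

A decoy of the last stage of a level was a decoy in all $h$ stages of that level, so it participated at least $h$ times during the level. By \eqref{eq:slack}, each completed level raises the smallest count by at least $h-c$. Since $T(h-c)>P$, the rule stops before the last stage ends. Its output $\hat\theta$ is thus orthogonal to $a_S$, and Lemma~\ref{lem:minimizer} gives
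\[
1\le|\hat\theta-\theta^*|^2\le\varepsilon|\theta^*|^2\le\varepsilon\kappa\,e^{56S/\Lambda}.
\]
Taking logarithms and using $S\le h\,(P/(h-c)+1)$ proves the theorem.
\end{proof}

\section{Comparison of Participation Rules}\label{sec:5}

Let $2^{c+2}\le\kappa\le N/8$ and $\varepsilon\le\kappa^{-2}$. By Thm.~\ref{thm:upper} and Thm.~\ref{thm:lower}(a) with $h=c+1$, the smallest achievable number of passes in high dimension satisfies
\[
\frac{\kappa^{1/(c+2)}}{112\,(c+1)}\ln\frac1\varepsilon-1\;\le\;P\;\le\;216\,\kappa^{1/(c+2)}\ln\frac1\varepsilon+3 .
\]
Tab.~\ref{tab} places this result among the known rates.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Rule & $\kappa\le N/8$ & $\kappa>N/8$\\ \hline
Deterministic, no probes, any slack & $\sqrt\kappa$ & $\sqrt\kappa$\\
\textbf{Deterministic, probes, slack $1$} & $\kappa^{1/3}$ & $\sqrt\kappa/N^{1/4}$ to $\sqrt\kappa/N^{1/6}$\\
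\textbf{Deterministic, probes, slack $c$} & $\kappa^{1/(c+2)}$ & $N^{\frac1{2c+2}}\sqrt{\kappa/N}$ to $N^{\frac1{c+2}}\sqrt{\kappa/N}$\\
Random sampling, unregulated & $\mathcal O(1)$ & $\sqrt{\kappa/N}$\\ \hline
\end{tabular}
\caption{Worst-case number of passes per unit of $\log(1/\varepsilon)$, for fixed $c$, small $\varepsilon$ and high dimension. The bold rows are proved here, and their upper bounds in the last column omit a factor $\log\kappa$. The other rows concern gradient and proximal queries \citep{nesterov,ws,svrg,katyusha}.}
\label{tab}
\end{table}

\textbf{Where the trigger is evaluated}~ The trigger of FedBack is computed by the server from past uploads. With exact local solves, FedBack is therefore subject to the lower bound in the first row, whatever its gain \citep[Thm.~4]{ws}. Moving the trigger to the clients lowers the exponent from $1/2$ to $1/3$, even under the tightest regulation.

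\textbf{How much slack is needed}~ For $\kappa\le N/8$ and $\varepsilon\le(1+\kappa)^{-2}$, a slack $c\ge\log_5\kappa$ gives $\mathcal O(\log(1/\varepsilon))$ passes by Thm.~\ref{thm:upper}. Conversely, suppose that a deterministic rule needs at most $C\ln(1/\varepsilon)$ passes in high dimension. Either $2^{2c+1}>\kappa$, or Thm.~\ref{thm:lower}(a) applies with $h=2c$. In the second case $c\le\ln(1/\varepsilon)$, and the theorem gives $\kappa^{1/(2c+1)}\le224(C+1)$. For constant $C$, both cases force $c=\Omega(\log\kappa)$.

\textbf{The role of determinism}~ Regulation alone does not explain these rates. An epoch of SVRG \citep{svrg} consists of one full pass and $\mathcal O(\kappa)$ independent draws. It can be run with slack one by completing the current pass whenever a client is drawn again. If $N\ge\kappa^2$, the expected number of repeated draws per epoch is bounded, so an epoch still costs $\mathcal O(1)$ passes in expectation.

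\section{Conclusion}\label{sec:6}

We have shown that the tracking accuracy of a deterministic participation controller limits its convergence rate. For regularized smooth convex problems with $N\ge8\kappa$, a slack of $c$ participations leads to the exponent $1/(c+2)$. An integral controller on logarithmic thresholds attains this exponent, and no deterministic rule in our model improves on it in high dimension.

For $\kappa>N/8$ we have not determined the exact exponent of the overhead, which lies between $1/(2c+2)$ and $1/(c+2)$. Our cost measure also ignores listening. FedSlack admits triggered uploads one at a time and makes $\mathcal O(N\log(\kappa/\varepsilon))$ broadcasts, each followed by a loss evaluation at every client that is not exhausted. We have not evaluated it numerically. Charging for these operations, and allowing unequal target rates, are natural next questions.

\appendix
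\section{Supporting Lemmas}

\subsection{Proof of Lemma~\ref{lem:value}}\label{app:value}

The function $\psi-\psi^0$ is affine. Let $p$ be its slope and $\beta$ its value at $v^0$. Since $\psi^0=\min\psi^0+\frac\mu2|\cdot-v^0|^2$,
\[
\argmin\psi=v^0-\frac p\mu,\qquad v=v^0-\frac{2p}\mu,\qquad \Pi=\beta-\frac{|p|^2}{2\mu}.
\]
We track the smaller quantity $\tilde\Pi:=\beta-|p|^2/\mu$, which is zero at the start of the frame.

An upload by client $i$ adds $\Delta/N$ to $\psi$, where $\Delta$ is the tangent plane of $e_i$ at $\theta$. It changes $N\tilde\Pi$ by
\[
\Delta(v^0)-\frac2\mu\ip{p}{\nabla e_i(\theta)}-\frac{|\nabla e_i(\theta)|^2}{N\mu}=\Delta(v)-\frac{|\nabla e_i(\theta)|^2}{N\mu},
\]
where all quantities are taken before the upload. Since $v=q\theta-(q-1)\omega$ and $\Delta\le e_i$,
\[
\Delta(v)=q\Delta(\theta)-(q-1)\Delta(\omega)\ge q\,e_i(\theta)-(q-1)e_i(\omega).
\]
The function $e_i$ is nonnegative with an $r$-Lipschitz gradient, so $|\nabla e_i(\theta)|^2\le2r\,e_i(\theta)\le N\mu\,e_i(\theta)/4$. The change in $N\tilde\Pi$ is therefore at least $s_i\ge\delta_i$. Summing over the uploads gives
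\[
\Pi=\tilde\Pi+\frac{|p|^2}{2\mu}\ge\frac\Sigma N+\frac{|p|^2}{2\mu}.
\]
All three claims follow, because $|v-v^0|^2=4|p|^2/\mu^2$ and $\psi(v)-\min\psi=|p|^2/(2\mu)$.\qed

\subsection{Proof of Lemma~\ref{lem:silence}}\label{app:silence}

The frame did not exit by progress, so $\Pi<G/(8q)$ at each of its iterations. By Lemma~\ref{lem:value}, we have $\Sigma\le NG/(8q)$, and every point $v$ formed during the frame satisfies $|v-v^0|^2\le G/(q\mu)$.

\medskip\noindent\textbf{Case 1: clients who are not exhausted.} These clients do not request, so $s_i<\delta_i$. By Thm.~\ref{thm:reg}, all thresholds sum to at most $NG/8$ at the start of the frame. An upload increases the threshold of its sender by $(q-1)\delta_i$. The signals of these clients therefore sum to at most
\[
NG/8+(q-1)\Sigma\le NG/4 .
\]

\noindent\textbf{Case 2: exhausted clients.} No client is exhausted at the start of a frame. Each exhausted client has thus uploaded in this frame at the threshold $Gq^{c-1}/16$, and there are at most $16\Sigma/(Gq^{c-1})\le2N/q^c$ of them. For such a client, $\ell_i$ is the tangent plane at a point $\theta'=\omega+(v'-\omega)/q$ of this frame. Since $e_i\ge0$ and $|v-v'|^2\le4G/(q\mu)$,
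\[
s_i\le q\,e_i(\theta)\le\frac{qr}2|\theta-\theta'|^2=\frac r{2q}|v-v'|^2\le\frac{2\kappa G}{q^2}.
\]
Their signals sum to at most $4\kappa NG/q^{c+2}\le NG/8$, by \eqref{eq:q}.

\medskip\noindent
Adding the two bounds proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:consistent}}\label{app:consistent}

Fix a client $i$. The vector $w_{s,i}$ is a combination of $t_{s,i}$ and, for a holder, the group vectors of stage $s-1$. Two of these vectors can therefore overlap only if $i$ is a carrier of some stage $s$ and a holder of stage $s+1$. This does not happen within a level, where $A_{s+1}$ consists of decoys. It does not happen between levels, where the pool changes. Hence $w_{0,i},\dots,w_{S-1,i}$ are orthogonal. Their squared lengths are at most $2$ and each $H_s'$ is nondecreasing and $r/2$-Lipschitz, so $f_i$ is convex with an $r$-Lipschitz gradient.

Now consider a query to client $i$ during stage $s$, and let $E$ be the subspace at the time of the answer. It contains the query points and $a_s$. In any completion of the construction, each term of $f_i$ is of one of three types, and its type is already known.
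\begin{itemize}[itemsep=0pt, topsep=2pt, leftmargin=15pt]
\item A term is \emph{settled} if $i$ is a holder of the corresponding finished stage, or a decoy of the current stage. Its vector is known and lies in $E$.
\item The term of stage $s$ is \emph{open} if $i\in A_s$ has not participated in this stage. Its vector is $\alpha_sa_s-t_{s,i}$, with an unknown unit vector $t_{s,i}\perp E$.
\item All other terms are \emph{hidden}. Their vectors are orthogonal to $E$ and have known lengths, and their offsets are zero.
\end{itemize}
The hidden vectors and the unknown vector of an open term are mutually orthogonal, by the first paragraph and because $a_s\in E$. Consequently, if $f_i$ and $f_i'$ arise from two completions, then $f_i'=f_i\circ U^\top$ for an orthogonal matrix $U$ that fixes $E$ pointwise. A probe gives the same answer for both.

At a participation there is no open term, since a holder who participates has been made a decoy. Let $U_0$ be the identity on $E$ and minus the identity on $E^\perp$. Each $H_s$ is even, so $f_i\circ U_0^\top=f_i$. Every returned vector thus satisfies $\varphi(f_i;y)=U_0\varphi(f_i;y)$, and hence lies in $E$. It follows that $\varphi(f_i';y)=U\varphi(f_i;y)=\varphi(f_i;y)$.\qed

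\subsection{Proof of Lemma~\ref{lem:minimizer}}\label{app:minimizer}

We solve the optimality conditions backwards from the end of the chain, choosing the caps along the way. Let $R_s=2NM_s/(rg_s)$. Start with $\xi_S=1$ and $\tau_S=\phi_S=0$. For $s=S-1,\dots,0$, set
\begin{equation}\label{eq:rec}
\tau_s=\tau_{s+1}+\phi_{s+1}+\mu\xi_{s+1},\qquad \xi_s=\xi_{s+1}+R_s\tau_s,\qquad p_s=\frac{N\tau_s}{\alpha_sg_s}.
\end{equation}
This defines $H_s$. Then define $\eta_s$ and $\phi_s$ by
\begin{equation}\label{eq:decoy}
N\mu\eta_s=H_s'(\alpha_s\xi_s-\eta_s),\qquad \phi_s=\alpha_s\frac{m_s}q\,\mu\eta_s .
\end{equation}
By monotonicity, the first equation has a unique solution, and it lies in $[0,\alpha_s\xi_s]$. None of these numbers depends on the queries.

\medskip\noindent\textbf{The minimizer.} The vectors $a_1,\dots,a_S$ and the decoy vectors are orthonormal. We claim that
\[
\theta^*=\sum_{s=1}^S\xi_sa_s+\sum_{s=0}^{S-1}\ \sum_{i\text{ decoy of }s}\eta_st_{s,i}.
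\]
We evaluate $\nabla F$ at this point. Terms of non-holders have argument zero and contribute nothing. A carrier term of stage $s$ has argument $\alpha_s(\xi_s-\xi_{s+1})=2p_s/r$, where $H_s'$ equals $p_s$. The carriers of stage $s$ together contribute
\[
\frac{p_s}N\Big(g_s\alpha_sa_s-\frac{g_s}{M_s}\sum_ju_{s,j}\Big)=\tau_s(a_s-a_{s+1}).
\]
A decoy term has argument $\alpha_s\xi_s-\eta_s$ and, by \eqref{eq:decoy}, contributes $\mu\eta_s(\alpha_sa_s-t_{s,i})$. After adding $\mu\theta^*$, the decoy vectors cancel. For $1\le s\le S$, the coefficient of $a_s$ is $\mu\xi_s+\tau_s+\phi_s-\tau_{s-1}$, which vanishes by \eqref{eq:rec}. Since $a_0=0$, the gradient is zero. This proves the claim, and with it $\ip{a_S}{\theta^*}=1$.

The losses are nonnegative, so $\frac\mu2|\theta^*|^2\le F(\theta^*)\le F(0)\le H_0(\alpha_0\xi_0)\le r\xi_0^2/4$. Hence $|\theta^*|^2\le\kappa\xi_0^2$, and it remains to show that $\xi_0\le e^{28S/\Lambda}$.

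\medskip\noindent\textbf{Growth along the chain.} The bounds $N\mu\eta_s\le p_s$ and $\eta_s\le\alpha_s\xi_s$ give
\[
\phi_s\le\frac{\tau_s}{q-1}\qquad\text{and}\qquad\phi_s\le\frac{m_s}{qM_s}\,\mu\xi_s .
\]
We use the first in case (a) and the second in case (b), where $m_s=qM_s$. In both cases
\[
\tau_{s-1}\le(1+\zeta)\tau_s+2\mu\xi_s,
\]
with $\zeta=1/(q-1)$ in case (a) and $\zeta=0$ in case (b). Let $R=\max_sR_s$, $\nu=\sqrt{2\mu/R}$ and $Z_s=\xi_s+\tau_s/\nu$. Then $Z_S=1$ and
\[
Z_{s-1}\le(1+R\nu)\Big(\xi_s+\frac{\tau_{s-1}}\nu\Big)\le(1+R\nu)\Big(1+\zeta+\frac{2\mu}\nu\Big)Z_s\le e^\gamma Z_s,\qquad\gamma:=\zeta+2\sqrt{2\mu R}.
\]
Thus $\xi_0\le e^{\gamma S}$. We finish by bounding $\gamma$.

\medskip\noindent\textbf{Case (a).} Here $M_s=1$ and $g_s\ge m_s/2\ge N/(8q^{h-1})$. Therefore $\mu R\le16q^{h-1}/\kappa\le16/q^2$. Since $q\ge\Lambda/2$,
\[
\gamma\le\frac{2+2\sqrt{32}}q\le\frac{14}q\le\frac{28}\Lambda .
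\]

\noindent\textbf{Case (b).} Here $g_s=(q-1)M_s$, so $\mu R\le4N/(q\kappa)$. Since $h\ge2$, we have $q\ge\frac12(N/2)^{1/h}\ge N^{1/h}/3$. Therefore $\mu R\le12/\Lambda^2$ and $\gamma\le2\sqrt{24}/\Lambda\le28/\Lambda$.\qed

\end{document}
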